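# A Single LPCC with Few Complementarities for Nonconvex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Mitchell and Pang resolve a feasible, possibly unbounded quadratic program (QP) with $n$ variables and $m$ inequalities by two linear programs with complementarity constraints (LPCCs). The first of these, which decides unboundedness, has $2m$ complementary pairs. Assuming only that the constraint matrix has full column rank, we give one LPCC with $m$ pairs whose optimal value is that of the QP, whether the QP is infeasible, unbounded or solvable. With polynomially many additional continuous variables and linear constraints, $\lceil\log_2\binom{m}{\lfloor n/2\rfloor}\rceil+n+1$ pairs also suffice. To decide unboundedness, $\lceil\log_2\binom{m}{\lfloor (n-1)/2\rfloor}\rceil+n$ pairs suffice. These LPCCs accept real and degenerate data, their coefficients are affine in the data, and they contain no large parameter. We also prove an unconditional lower bound for unboundedness tests in which the cost vector or the right-hand side of the QP enters only the right-hand side of the LPCC, and does so affinely. The test of Hu, Mitchell and Pang is of this kind. For all $m\ge n\ge3$, our test has the least possible number of pairs in this class, up to an additive term $2n$ and up to a constant factor.

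## 1 Introduction

A solvable quadratic program can be solved by minimizing a linear function over its Karush-Kuhn-Tucker (KKT) system, as Giannessi and Tomasin observed [8]. This LPCC underlies global solvers such as [3, 19], which work under boundedness assumptions. For an unbounded QP it gives the wrong answer, because it is then either infeasible or has a finite value; see [20] for a recent discussion.

Hu, Mitchell and Pang [10, Theorem 3] supplied the missing test. For a feasible QP with $n$ variables, $m$ inequalities and a recession cone in the nonnegative orthant, they constructed an LPCC that takes a negative value exactly when the QP is unbounded below. In its compact form this LPCC has $2m$ complementary pairs. If the QP turns out to be bounded, the LPCC of [8], with $m$ pairs, is solved afterwards. The pairs account for all the nonconvexity of an LPCC. We therefore ask whether one LPCC can do the work of both, and how many pairs are needed.

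We write an LPCC in the form

$$
\begin{array}{ll}
\underset{z}{\text{minimize}} & \gamma^Tz\\
\text{subject to} & Mz\ge\mu\\
\text{and} & 0\le y\perp w\ge0,
\end{array}\tag{1}
$$

where $y,w\in\mathbb R^p$ are subvectors of $z$. We call $\mu$ the *right-hand side* and $p$ the *number of pairs*. The feasible set is a union of $2^p$ polyhedra, its *pieces*. A formulation is *explicit* if each of its coefficients is a rational affine function of the problem data, and these functions can be written down from the dimensions alone in time polynomial in the dimensions. An explicit formulation thus has polynomial size and involves no preprocessing of the data.

For $0\le k\le m$, put

$$
p(m,k)\equiv\min\left\{\left\lceil\log_2\sum_{j=0}^k\binom mj\right\rceil,\ \left\lceil\log_2\binom{m}{\lfloor k/2\rfloor}\right\rceil+k+1\right\}\ \le\ m.\tag{2}
$$

For QPs whose constraint matrix has rank $n$, a weaker assumption than that of [10], our main result is Theorem 6. It gives an explicit LPCC with $p(m,n)$ pairs that resolves the QP completely, and an explicit unboundedness test with $p(m,n-1)$ pairs. As in [10], the cost vector and the right-hand side of the QP occur only in the right-hand side of this test. Theorem 11 shows that, for $n\ge3$, every test of this kind needs at least $p(m,n-1)-2n$ pairs, whatever its size. For fixed $n\ge3$, the least number of pairs in such a test is therefore

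$$
\left\lfloor\frac{n-1}{2}\right\rfloor\log_2m+O(1).
$$

For example, when $n=20$ and $m=1000$, the test of [10] has 2000 pairs, ours has 92, and the lower bound is 62. Complete resolution takes 99 pairs.

Two lines of earlier work are closely related. Vielma and Nemhauser [18] and Huchette and Vielma [11] model structured disjunctions with logarithmically many binary variables. The first term in (2), which comes from numbering the possible supports of a multiplier, is in their spirit. The second term has half the leading coefficient, and it requires the formulation itself to find the faces of a polyhedron that is unknown when the formulation is designed. Ari and Hildebrand [2] decide unboundedness of rational QPs, even with integer variables, in time $(m+n)^{O(n)}$ times a polynomial in the input length. They also show that the exponent has the right order under the exponential time hypothesis. Their results concern running time. Ours concern formulations over the reals, and they identify the leading constant without a complexity hypothesis.

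Section 2 collects known facts and describes the structure of an unbounded QP. Section 3 presents the two LPCCs with $m$ pairs. Section 4 reduces the number of pairs, and Section 5 proves the lower bound. Section 6 derives two consequences, and Section 7 concludes.

## 2 Preliminary Discussion

We study the QP

$$
\begin{array}{ll}
\underset{x\in\mathbb R^n}{\text{minimize}} & q(x)\equiv\frac12x^TQx+c^Tx\\
\text{subject to} & Ax\le b,
\end{array}\tag{3}
$$

where $Q$ is symmetric and $A\in\mathbb R^{m\times n}$. Let $X$ be the feasible set, which may be empty, and let $\mathrm{QP}_{\min}\in[-\infty,\infty]$ be the infimum of $q$ on $X$. Put $\mathcal D\equiv\{d:Ad\le0\}$. We write $[m]=\{1,\dots,m\}$, denote the all-ones vector by $\mathbf 1$ and the unit vectors by $e_j$, and use subscripts on a matrix to select rows. Maxima of vectors are taken componentwise.

**Standing assumption.** The matrix $A$ has rank $n\ge1$.

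The assumption $\mathcal D\subseteq\mathbb R^n_+$ of [10] implies this one. Any QP can be made to satisfy it by substituting $x=u-\theta\mathbf 1$ with $(u,\theta)\ge0$, which adds one variable and $n+1$ inequalities.

Define
$$a\equiv-A^T\mathbf 1.$$
Then $a^Td=\sum_i(-Ad)_i>0$ for every nonzero $d\in\mathcal D$. Hence every truncation $X_\rho\equiv\{x\in X:a^Tx\le\rho\}$ is compact.

We use three classical results.

**Proposition 1.**

(a) [6] If $\mathrm{QP}_{\min}$ is finite, then it is attained.

(b) [5] Let $X\neq\emptyset$. Then $\mathrm{QP}_{\min}$ is finite if and only if $d^TQd\ge0$ for all $d\in\mathcal D$, and $(c+Qx)^Td\ge0$ for all $x\in X$ and all $d\in\mathcal D$ with $d^TQd=0$.

(c) [9] A solvable linear program has a primal-dual optimal pair in which each inequality has either a positive slack or a positive multiplier. □

### 2.1 Multipliers of the wrong sign

Put $L(x,\eta)\equiv\frac12(c^Tx-b^T\eta)$. Direct substitution gives

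$$
c+Qx+A^T\eta=0\quad\Longrightarrow\quad L(x,\eta)=q(x)-\tfrac12\,\eta^T(b-Ax).\tag{4}
$$

At a KKT pair the last term vanishes. For minimization, however, it is enough that $L\ge q$, and this holds whenever the multipliers of the inactive constraints are *nonpositive*.

Allowing such multipliers reveals rays that the KKT system misses. Up to a constant, example (5) of [10] minimizes $x_1x_2-x_1-x_2$ subject to $-x\le0$. Its only stationary point is $(1,1)$. The points $x=(0,\tau)$ with $\eta=(\tau-1,-1)$ meet the weaker requirement, and on them $L=-\tau/2\to-\infty$.

The next lemma produces such multipliers for every unbounded QP. Its proof starts from the truncation argument of [10]. It also uses the known fact that $q$ is constant on each piece of the stationary set [14], which we verify in passing.

**Lemma 2.** If $\mathrm{QP}_{\min}=-\infty$, then there exist $x\in X$, $d\in\mathcal D$ with $a^Td=1$, vectors $\eta,\lambda\in\mathbb R^m$, scalars $t>0$ and $s\ge0$, and a set $\alpha\subseteq[m]$ such that

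$$
\begin{array}{lll}
c+Qx+A^T\eta=0,\quad & A_\alpha x=b_\alpha,\quad & \eta_i=-t\ \text{ for } i\notin\alpha,\\
Qd+A^T\lambda=0, & A_\alpha d=0, & \lambda_i=-s\ \text{ for } i\notin\alpha.
\end{array}\tag{5}
$$

**Proof.** For $\alpha\subseteq[m]$, let $P_\alpha$ be the polyhedron of triples $(x,\eta,t)$ with $x\in X$ and $t\ge0$ that satisfy the first line of (5).

For large $\rho$, let $x$ minimize $q$ on $X_\rho$, and let $\alpha=\{i:A_ix=b_i\}$. The KKT conditions give $c+Qx+A^T\xi+ta=0$ with $t\ge0$ and $\xi_i=0$ for $i\notin\alpha$. Thus $(x,\xi-t\mathbf 1,t)\in P_\alpha$. The minimum values tend to $-\infty$ as $\rho\to\infty$, and there are finitely many index sets. We may therefore fix $\alpha$ such that $q$ is unbounded below on $P_\alpha$.

Suppose that $t=0$ throughout $P_\alpha$. For any two of its points, $\eta$ and $\eta'$ vanish outside $\alpha$, so

$$
q(x')-q(x)=\tfrac12(c+Qx+c+Qx')^T(x'-x)=-\tfrac12(\eta+\eta')^TA(x'-x)=0.
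$$

This contradicts the choice of $\alpha$. Hence $P_\alpha$ contains a point $(x,\eta,t)$ with $t>0$.

Since $q$ is bounded below on each $X_\rho$, the linear function $a^Tx$ is unbounded above on $P_\alpha$. Therefore $P_\alpha$ has a recession direction $(d,\lambda,s)$ with $a^Td=1$. Such a direction satisfies $d\in\mathcal D$, $s\ge0$ and the second line of (5). □

## 3 The Equivalent LPCCs

The following LPCC has $m$ pairs, as many as the KKT system:

$$
\begin{array}{ll}
\underset{(x,d,\eta,\lambda,\zeta,r)}{\text{minimize}} & \frac12(c^Tx-b^T\eta)-r\\
\text{subject to} & 0=c+Qx+A^T\eta\\
& 0=Qd+A^T\lambda\\
& Ax\le b,\quad Ad\le0,\quad 0\le r\le a^Td\\
& \eta\le\zeta,\quad\lambda+r\mathbf 1\le\zeta\\
\text{and} & 0\le\zeta\perp b-A(x+d)\ge0.
\end{array}\tag{6}
$$

The multipliers $\eta$ and $\lambda$ are free in sign. The first term of the objective finds a finite optimum, and it also detects linear decrease along a ray. The variable $r$ detects negative curvature.

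**Theorem 3.** The optimal value of (6) equals $\mathrm{QP}_{\min}$ in $[-\infty,\infty]$. If it is finite, then the $x$-part of every optimal solution of (6) is a global minimizer of (3). If it is $-\infty$, then every half-line of feasible solutions on which the objective tends to $-\infty$ yields a feasible ray of (3) on which $q$ tends to $-\infty$.

**Proof.** Consider a feasible solution of (6). The vectors $b-Ax$ and $-Ad$ are nonnegative, so $\zeta$ is orthogonal to each of them. Hence $\eta^T(b-Ax)\le0$, and (4) gives $L(x,\eta)\ge q(x)$. Moreover,

$$
d^TQd=\lambda^T(-Ad)\le(\zeta-r\mathbf 1)^T(-Ad)=-r\,a^Td\le-r^2.
$$

If $r>0$, then $q(x+\tau d)\to-\infty$ as $\tau\to\infty$. If $r=0$, then the objective is at least $q(x)$. In both cases the objective is at least $\mathrm{QP}_{\min}$.

We turn to the reverse inequality, which is trivial if $X=\emptyset$. If $\mathrm{QP}_{\min}$ is finite, take a minimizer $x$ with a KKT multiplier $\eta$, and put $(d,\lambda,r)=0$ and $\zeta=\max(0,\eta)$. This solution is feasible, and by (4) its value is $q(x)$.

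Now let $\mathrm{QP}_{\min}=-\infty$, and take the objects of Lemma 2. Suppose first that $s>0$. For $\tau\ge0$ put

$$
r=\tau\min(s,1),\qquad\zeta=\max(0,\ \eta,\ \tau\lambda+r\mathbf 1).
$$

Then $\zeta$ vanishes outside $\alpha$, and $b-A(x+\tau d)$ vanishes on $\alpha$. Thus $(x,\tau d,\eta,\tau\lambda,\zeta,r)$ is feasible, and its value $L(x,\eta)-r$ tends to $-\infty$.

Suppose next that $s=0$. Then $\lambda$ vanishes outside $\alpha$, and so does $\zeta=\max(0,\eta+\tau\lambda)$. Hence $(x+\tau d,\,0,\,\eta+\tau\lambda,\,0,\,\zeta,\,0)$ is feasible for all $\tau\ge0$. Since $b^T\lambda=x^TA^T\lambda=-x^TQd$, we have

$$
c^Td-b^T\lambda=(c+Qx)^Td=\eta^T(-Ad)=-t\,a^Td=-t.
$$

The value of this solution is therefore $L(x,\eta)-\tau t/2$, which tends to $-\infty$. This proves that the optimal values are equal.

If the common value is finite, the first paragraph shows that every optimal solution has $r=0$ and $q(x)\le\mathrm{QP}_{\min}$. Finally, consider a half-line as in the statement. If $r>0$ at one of its points, then the vectors $x$ and $d$ of that point give the required ray. Otherwise $q(x)$ is at most the objective along the half-line, and the $x$-part of the half-line is the required ray. □

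To decide unboundedness alone, we use

$$
\begin{array}{ll}
\underset{(x,d,\eta,\lambda,\zeta,t)}{\text{minimize}} & -t\\
\text{subject to} & 0=c+Qx+A^T\eta\\
& 0=Qd+A^T\lambda\\
& Ax\le b,\quad\eta+t\mathbf 1\le\zeta,\quad\lambda\le\zeta\\
\text{and} & 0\le\zeta\perp-Ad\ge0,\quad a^Td=1.
\end{array}\tag{7}
$$

This is a simplification of the test in [10], and the "if" part below follows the argument given there. Its complementarity constraint involves only a cross-section of $\mathcal D$, which does not depend on $b$ or $c$.

**Proposition 4.** $\mathrm{QP}_{\min}=-\infty$ if and only if (7) has a feasible solution with $t>0$.

**Proof.** If $\mathrm{QP}_{\min}=-\infty$, take the objects of Lemma 2 and $\zeta=\max(0,\eta+t\mathbf 1,\lambda)$. This vector vanishes outside $\alpha$, so we obtain a feasible solution with $t>0$. Conversely, every feasible solution satisfies

$$
d^TQd=\lambda^T(-Ad)\le0,\qquad(c+Qx)^Td=\eta^T(-Ad)\le-t.
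$$

Hence $q(x+\tau d)\le q(x)-\tau t$ on the feasible ray $\{x+\tau d:\tau\ge0\}$. □

## 4 Reducing the Number of Pairs

The last lines of (6) and (7) have a common form. Let $N\ge m$, $G\in\mathbb R^{N\times n}$ and $f\in\mathbb R^N$. Put $E_0\equiv[N]\setminus[m]$ and $k\equiv n-|E_0|$, and suppose that $0\le k\le m$. Define

$$
\begin{aligned}
P&\equiv\{x:Gx\le f,\ G_{E_0}x=f_{E_0}\},\\
\Gamma&\equiv\{(x,\zeta)\in P\times\mathbb R^m_+:\ \zeta_i(f_i-G_ix)=0\text{ for all }i\in[m]\}.
\end{aligned}
$$

**Theorem 5.** There is an explicit system of linear constraints and $p(m,k)$ pairs, with data $(G,f)$, whose projection on $(x,\zeta)$ is contained in $\Gamma$. The projection equals $\Gamma$ whenever $G$ has rank $n$ and the rows of $G_{E_0}$ are linearly independent.

We first deduce the main result.

**Theorem 6.** For all $m\ge n\ge1$, the following explicit LPCCs exist for the QPs (3) with $\operatorname{rank}A=n$.

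(a) An LPCC with $p(m,n)$ pairs for which all conclusions of Theorem 3 hold.

(b) An LPCC with $p(m,n-1)$ pairs, in which $b$ and $c$ occur only in the right-hand side, and which has a feasible solution of negative value if and only if $\mathrm{QP}_{\min}=-\infty$.

**Proof.** With $(G,f)=(A,b)$, the last line of (6) says that $(x+d,\zeta)\in\Gamma$. If $G$ is $A$ with the row $a^T$ appended and $f=e_{m+1}$, the last line of (7) says that $(d,\zeta)\in\Gamma$. Replace these lines by the systems of Theorem 5. The projection equals $\Gamma$ in both cases, because the rank hypotheses can fail only if $a=0$ in the second case, and then $\Gamma$ is empty. The objectives, and the feasible sets in the original variables, are unchanged. Theorem 3 and Proposition 4 now apply. □

The rest of this section proves Theorem 5. We describe each face of $P$ by a short binary word, spend one pair on each bit, and decode the word by linear constraints alone.

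### 4.1 Wires and gates

It is classical that linear inequalities can simulate Boolean circuits [17]. We need a version without upper bounds on the variables, since $\Gamma$ is unbounded.

A *wire* consists of two nonnegative variables $(u,\bar u)$. It *carries* 1 if $\bar u=0$, and it carries 0 if $u=0$. The zero wire carries both values. A wire is *complementary* if $u\bar u=0$, and its *level* is $u+\bar u$. A subset of $[N]$ is carried by $N$ wires through its indicator vector.

Let $F$ be a partially defined map between binary words of fixed lengths. A *gate* for $F$ is a system of linear constraints on input wires, output wires and private variables with two properties.

**(G1)** In every solution with complementary input wires, the output wires are complementary.

**(G2)** Let $F(\beta)$ be defined, and fix any values of the output wires that carry $F(\beta)$. Then there are values of the private variables and a threshold $K$ such that the constraints hold for all values of the input wires that carry $\beta$ at levels at least $K$.

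The following systems are gates, as one checks directly:

$$
\begin{array}{ll}
\text{constant 1:} & \bar u=0;\\
\text{negation of }(v,\bar v): & u\le\bar v,\quad\bar u\le v;\\
\text{conjunction of }(v,\bar v),(w,\bar w): & u\le v,\quad u\le w,\quad\bar u\le\bar v+\bar w.
\end{array}
$$

A *network* is an acyclic arrangement of gates. Each of its wires is an input of the network or an output of exactly one gate. A wire may feed several gates, but the outputs of the network feed none. The network *computes* $\beta'$ from $\beta$ if, when it is evaluated on $\beta$, every gate map is defined and the result is $\beta'$.

**Lemma 7.** Impose the constraints of all gates of a network, and impose complementarity on its input wires only. Then the output wires are complementary in every solution. If the network computes $\beta'$ from some word $\beta$, then all values of the output wires that carry $\beta'$ extend to a solution.

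**Proof.** The first claim follows from (G1) by induction. For the second, process the gates in reverse topological order. When a gate is reached, all gates that it feeds have been processed and have supplied thresholds. Let each of its output wires that is not prescribed carry its bit in the evaluation on $\beta$, at a level above all these thresholds. Then apply (G2). At the end, let the input wires carry $\beta$ at a level above all thresholds. □

A polynomial-time computable map has Boolean circuits that can be generated in polynomial time. It therefore has networks that can be generated in polynomial time.

### 4.2 A gate that solves a linear program

Fix $\hat f\in\mathbb R^N$ and $g\in\mathbb R^n$. For $E\subseteq T\subseteq[N]$ and $\sigma=\pm1$, consider

$$
\begin{array}{ll}
\underset{h\in\mathbb R^n}{\text{minimize}} & \sigma\,g^Th\\
\text{subject to} & G_Eh=\hat f_E,\quad G_Th\le\hat f_T.
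\end{array}\tag{8}
$$

If (8) is solvable, let $\Phi_{\hat f,g}(E,T,\sigma)$ be the set of indices in $T$ that are active at all optimal solutions. In all other cases leave $\Phi_{\hat f,g}$ undefined. The optimal set of (8) is a face of its feasible set. It is therefore described by the constraints of (8) with $\Phi_{\hat f,g}(E,T,\sigma)$ in place of $E$.

Let the vectors of wires $(\varphi,\bar\varphi)$ and $(\psi,\bar\psi)$ carry $E$ and $T$. Let the wire $(\pi,\bar\pi)$ carry 1 for $\sigma=1$ and 0 for $\sigma=-1$. With $N$ output wires $(u,\bar u)$ and private variables $(h,y,s,\tau^+,\tau^-)$, impose

$$
\begin{array}{ll}
s=(\tau^++\tau^-)\hat f-Gh,\qquad & G^Ty+(\tau^+-\tau^-)g=0,\\
0\le\tau^+\le\pi, & 0\le\tau^-\le\bar\pi,\\
\hat f^Ty+g^Th\le\bar\pi, & \hat f^Ty-g^Th\le\pi,\\
-\bar\psi\le s\le\bar\varphi, & -\varphi\le y\le\psi,\\
u\le y+\varphi, & \bar u\le s+\bar\psi,\quad\bar u\le\bar\varphi.
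\end{array}\tag{9}
$$

These are homogenized optimality conditions for (8). Freund, Roundy and Todd [7] used a similar scaling to identify the always-active constraints of a linear system.

**Lemma 8.** The system (9) is a gate for $\Phi_{\hat f,g}$.

**Proof.** To prove (G1), let the input wires be complementary. If $s_i>0>y_i$, then $\bar\varphi_i$ and $\varphi_i$ are both positive. If $s_i<0<y_i$, then $\bar\psi_i$ and $\psi_i$ are both positive. Neither case can occur, so $s_iy_i\ge0$ for all $i$. On the other hand,

$$
y^Ts=\tau^+(\hat f^Ty+g^Th)+\tau^-(\hat f^Ty-g^Th)\le\tau^+\bar\pi+\tau^-\pi\le2\pi\bar\pi=0.
$$

Hence $s_iy_i=0$ for all $i$.

Now let $\bar u_i>0$. Then $\bar\varphi_i>0$, so $\varphi_i=0$. Moreover, $s_i>0$ or $\bar\psi_i>0$. In the first case $y_i=0$, and in the second $y_i\le\psi_i=0$. Thus $u_i\le y_i+\varphi_i\le0$, as required.

To prove (G2), let $E'=\Phi_{\hat f,g}(E,T,\sigma)$ be defined, and let $(u,\bar u)$ carry $E'$. Take a strictly complementary optimal pair $(h^*,y^*)$ of (8), by Proposition 1(c). Extend $y^*$ by zeros outside $T$, and put $s^*=\hat f-Gh^*$. Then

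$$
G^Ty^*+\sigma g=0,\qquad\hat f^Ty^*+\sigma g^Th^*=0.
$$

For $i\in T\setminus E$ we have $y_i^*>0=s_i^*$ if $i\in E'$, and $s_i^*>0=y_i^*$ otherwise. We can therefore choose $\tau>0$ such that $(h,y,s)=\tau(h^*,y^*,s^*)$ satisfies $u_i\le y_i$ and $\bar u_i\le s_i$ for all $i\in T\setminus E$.

Put $(\tau^+,\tau^-)=(\tau,0)$ if $\sigma=1$, and $(\tau^+,\tau^-)=(0,\tau)$ otherwise. The first three lines of (9) hold once the level of $(\pi,\bar\pi)$ is large. In the last two lines, every inequality that contains the nonzero member of an input wire holds at large levels. The remaining inequalities are the following.

- For $i\in E$ we have $\bar\varphi_i=\bar\psi_i=0$, and we need $s_i=\bar u_i=0$.
- For $i\in T\setminus E$ we have $\varphi_i=\bar\psi_i=0$, and we need $0\le u_i\le y_i$ and $0\le\bar u_i\le s_i$.
- For $i\notin T$ we have $\varphi_i=\psi_i=0$, and we need $y_i=u_i=0$.

All of these hold by construction, since $E\subseteq E'\subseteq T$. □

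### 4.3 Short descriptions of faces

In this subsection $G$ has rank $n$ and the rows of $G_{E_0}$ are linearly independent. We adapt Seidel's proof of the asymptotic upper bound theorem [16], which rests on the fact that at each vertex at least half of the edges go up or at least half go down. Degeneracy is handled by lexicographic perturbation [4].

Put $f^0\equiv f$, and $f^j\equiv e_j\in\mathbb R^N$ for $j\in[m]$. A *basis* is a set $B$ with $E_0\subseteq B\subseteq[N]$ such that $G_B$ is square and nonsingular. Thus $|B\setminus E_0|=k$. Given a basis, define

$$
h^j\equiv G_B^{-1}f^j_B,\qquad s^j\equiv f^j-Gh^j\qquad(j=0,\dots,m).
$$

For $i\notin B$ we have $h^i=0$ and $s_i^i=1$, so the vector $(s_i^0,\dots,s_i^m)$ is nonzero. Call a vector *lex-positive* if it is nonzero and its first nonzero entry is positive. Call $B$ *lex-feasible* if $(s_i^0,\dots,s_i^m)$ is lex-positive for every $i\notin B$.

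For $\alpha\subseteq[m]$, put
$$\operatorname{cl}(\alpha)\equiv\Phi_{f,0}(E_0\cup\alpha,[N],1).$$
This is defined when the face $\{h\in P:G_\alpha h=f_\alpha\}$ is nonempty, and it is the set of indices active throughout that face.

**Lemma 9.** Let $x\in P$ and $I=\{i\in[N]:G_ix=f_i\}$. There are a lex-feasible basis $B$ and a set $\alpha\subseteq B\setminus E_0$ with $\operatorname{cl}(\alpha)=I$.

**Proof.** Put $v=\sum_{i\in I}G_i^T$. The maximizers of $v^Th$ on $P$ form the face $F=\{h\in P:G_Ih=f_I\}$. Since $x\in F$, the indices active throughout $F$ are exactly those of $I$.

Choose $\varepsilon>0$ so small that, for every basis and every index $i$ outside it, $\sum_j\varepsilon^js_i^j$ has the sign of its first nonzero coefficient. Let $P(\varepsilon)\supseteq P$ be obtained by replacing $f$ with $\sum_j\varepsilon^jf^j$. This polyhedron is pointed, and $v^Th$ is bounded above on it. Hence the maximum is attained at a vertex.

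The active rows at this vertex have rank $n$, so the active indices include a basis $B$. The slack of an index $i\notin B$ is $\sum_j\varepsilon^js_i^j$, which is nonzero and therefore positive. Thus $B$ is lex-feasible and is exactly the active set. By optimality, $v=G_B^Ty$ with $y_i\ge0$ for $i\in B\setminus E_0$.

Let $\alpha=\{i\in B\setminus E_0:y_i>0\}$. Lex-feasibility gives $s^0\ge0$, so $h^0\in P$. For every $h\in P$,

$$
v^Th^0-v^Th=\sum_{i\in\alpha}y_i(f_i-G_ih)\ge0.
$$

It follows that $F=\{h\in P:G_\alpha h=f_\alpha\}$, and so $\operatorname{cl}(\alpha)=I$. □

The next procedure recovers a lex-feasible basis from half of its indices and a sign.

**Recovery procedure** (input: $S\subseteq[m]$ and $\sigma=\pm1$)

**Step 0.** Set $T:=[N]$.

**Step 1.** For $j=0,\dots,m$ in turn:

- set $E:=E_0\cup S$;
- for $l=1,\dots,n$ in turn, set $E:=\Phi_{f^j,e_l}(E,T,\sigma)$;
- set $T:=E$.

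**Step 2.** Return $T$.

**Lemma 10.** For every lex-feasible basis $B$ there are a sign $\sigma$ and a set $S\subseteq[m]$ with $|S|=\lfloor k/2\rfloor$ for which all steps of the procedure are defined and the result is $B$.

**Proof.** For $i\in B\setminus E_0$, define $r^i\neq0$ by $G_ir^i=-1$ and $G_{B\setminus\{i\}}r^i=0$. Choose $\sigma$ such that at least $\lceil k/2\rceil$ of the $k$ vectors $\sigma r^i$ are lex-positive. Let $R$ consist of exactly $\lceil k/2\rceil$ such indices, and put $S=B\setminus(E_0\cup R)$.

Define $T_0=[N]$ and $T_{j+1}=\{i\in T_j:s_i^j=0\}$. All these sets contain $B$, and $T_{m+1}=B$. It suffices to show that if round $j$ starts with $T=T_j$, then its steps are defined and it ends with $T=T_{j+1}$.

The first linear program of round $j$ has the feasible set

$$
\Pi=\{h:\ G_{E_0\cup S}\,h=f^j_{E_0\cup S},\ \ G_{T_j}h\le f^j_{T_j}\}.
$$

Lex-feasibility gives $s_i^j\ge0$ for $i\in T_j$, so $h^j\in\Pi$. Every $h\in\Pi$ satisfies

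$$
h-h^j=\sum_{i\in R}(f_i^j-G_ih)\,r^i,
$$

as multiplication by $G_B$ shows. The coefficients are nonnegative. Hence $\sigma(h-h^j)$ is lex-positive for every $h\in\Pi\setminus\{h^j\}$.

The round minimizes $\sigma h_1$ on $\Pi$, then $\sigma h_2$ on the resulting optimal set, and so on. By what we have just shown, $h^j$ is optimal in each of these programs, so they are all solvable. The last optimal set is $\{h^j\}$. The last value of $E$ is therefore $\{i\in T_j:s_i^j=0\}=T_{j+1}$. □

### 4.4 Proof of Theorem 5

We build one network for each term of (2) and use the one with fewer input wires. In both we use the standard fact that a subset of $[m]$ of prescribed or bounded size can be computed in polynomial time from its position in the list of all such subsets, by successive comparisons with binomial coefficients. On invalid inputs the Boolean circuits may return anything.

The first network has $\lceil\log_2\sum_{j\le k}\binom mj\rceil$ input wires. A circuit decodes them into a set $\alpha\subseteq[m]$ with $|\alpha|\le k$. One gate (9) then outputs $\operatorname{cl}(\alpha)$.

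The second network has $\lceil\log_2\binom m{\lfloor k/2\rfloor}\rceil$ input wires for a set $S$ of size $\lfloor k/2\rfloor$, one for $\sigma$, and $k$ further input wires. A circuit decodes $S$. A chain of $n(m+1)$ gates (9) performs the recovery procedure and returns a set $B$. A second circuit lists $B\setminus E_0$ in increasing order and keeps the subset $\alpha$ marked by the $k$ further bits. A last gate (9) outputs $\operatorname{cl}(\alpha)$.

Let $(u,\bar u)$ be the output wires of the chosen network. The required system consists of the constraints of all gates, complementarity of the $p(m,k)$ input wires, and

$$
x\in P,\qquad u_i=\zeta_i,\qquad\bar u_i=f_i-G_ix\qquad(i\in[m]).
$$

The arrangement of the gates depends only on the dimensions and can be generated in polynomial time. Each coefficient is a constant or, up to sign, an entry of $G$ or $f$. Hence the system is explicit. By Lemmas 7 and 8, every solution has $(x,\zeta)\in\Gamma$.

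Conversely, assume the rank hypotheses. Let $(x,\zeta)\in\Gamma$, and let $I$ be the active set of $x$. Define the output wires as displayed for $i\in[m]$, and set them to zero for $i\in E_0$. They carry $I$. By Lemmas 9 and 10, each of the two networks computes $I$ from some word. Lemma 7 then extends these values to a solution. □

## 5 A Lower Bound on the Number of Pairs

Fix $Q$ and $A$. A *test with $p$ pairs* assigns an LPCC (1) with $p$ pairs to every $(b,c)$ for which (3) is feasible. This LPCC must have a feasible solution of negative value exactly when (3) is unbounded below. We speak of a *right-hand-side test* if at least one of the following conditions holds.

- When $b$ is fixed, only $\mu$ varies with $c$, and it does so affinely.
- When $c$ is fixed, only $\mu$ varies with $b$, and it does so affinely.

The size of the LPCC and its dependence on the remaining data are unrestricted. The test of [10] and the test of Theorem 6(b) satisfy both conditions.

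**Theorem 11.** Let $m\ge n\ge3$, and put $\ell=\lfloor(n-1)/2\rfloor$ and $\nu=\lfloor(m-1)/\ell\rfloor\ge2$. There are integer matrices $Q$ and $A$, with $A$ of size $m\times n$ and $\mathcal D\subseteq\mathbb R^n_+$, for which every right-hand-side test has

$$
p\ \ge\ \ell\log_2\nu\ \ge\ \max\left\{p(m,n-1)-2n,\ \tfrac19\,p(m,n-1)\right\}.
$$

The proof is a midpoint argument of the kind used by Lubin, Vielma and Zadik [13]. Its instances are built from products of polygons and from chords of a parabola, devices that appear in the hardness proofs of [12] and [2], respectively.

**Proof.** Let $\mathcal S=\{0,\dots,\nu-1\}^\ell$. We construct $Q$, the cone $\mathcal D$, vectors $d^s\in\mathcal D$ for $s\in\mathcal S$, and a vector $x^0$ such that:

(i) $x^TQx\ge0$ on $\mathcal D$, with equality exactly at the nonnegative multiples of the vectors $d^s$;

(ii) $(d^s)^TQd^{s'}=\|s-s'\|_2^2$ and $(x^0)^TQd^s=1$ for all $s,s'\in\mathcal S$.

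We first work with $x=(u,v,\tau)\in\mathbb R^\ell\times\mathbb R^\ell\times\mathbb R$.

If $\nu\ge3$, require each $(u_i,v_i,\tau)$ to lie in the cone generated by the vectors $(j,j^2,1)$, $0\le j<\nu$. This takes $\ell\nu\le m-1$ inequalities. The section $\tau=1$ of the resulting cone $\mathcal D$ is a product of $\ell$ polygons, and $\tau=0$ forces $x=0$. Hence $\mathcal D$ is generated by the vectors $d^s=(s,(s_i^2)_{i\le\ell},1)$. Put

$$
\tfrac12x^TQx=\sum_{i=1}^\ell(v_i\tau-u_i^2),\qquad x^0=(0,e_1,0).
$$

Then $x^TQx'=\sum_i(v_i\tau'+v_i'\tau-2u_iu_i')$, which gives (ii). For $x=\sum_s\theta_sd^s$ with $\theta\ge0$, we obtain $x^TQx=\sum_{s,s'}\theta_s\theta_{s'}\|s-s'\|_2^2$. This gives (i).

If $\nu=2$, let $\mathcal D=\mathbb R_+^{2\ell+1}$ and put

$$
\tfrac12x^TQx=\sum_{i=1}^\ell\big[u_iv_i+(u_i+v_i-\tau)^2\big],\qquad d^s=(s,\mathbf 1-s,1),\qquad x^0=(e_1,e_1,0).
$$

Here (i) is immediate, and (ii) follows from $Qd^s=(\mathbf 1-s,s,0)$.

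If $n$ is even, add a variable $x_n\ge0$ and the term $x_n^2$, and pad $d^s$ and $x^0$ with a zero. In every case we have used at most $m$ inequalities, and we repeat one of them until there are exactly $m$. Properties (i) and (ii) persist, and $\mathcal D\subseteq\mathbb R^n_+$.

For $h\in\mathbb R^n$, consider the two feasible instances

$$
(b,c)=(0,Qh)\qquad\text{and}\qquad(b,c)=(Ah,0).\tag{10}
$$

The translation $x\mapsto x+h$ takes the first to the second, up to a constant in the objective. They are therefore both bounded or both unbounded. Since $d^s$ minimizes $x^TQx$ on the cone $\mathcal D$, we have $x^TQd^s\ge0$ for all $x\in\mathcal D$. By (i) and Proposition 1(b), the instances (10) are bounded below if and only if

$$
h^TQd^s\ge0\quad\text{for all }s\in\mathcal S.\tag{11}
$$

Let $h^s=2d^s-x^0$. Then $(h^s)^TQd^s=-1$, so $h^s$ violates (11). For $s\ne s'$ and any $s''\in\mathcal S$, however,

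$$
\tfrac12(h^s+h^{s'})^TQd^{s''}=\|s-s''\|_2^2+\|s'-s''\|_2^2-1\ge0.
$$

Thus the midpoint of $h^s$ and $h^{s'}$ satisfies (11).

On at least one of the two families (10), a right-hand-side test has a fixed objective, a fixed matrix, fixed pairs, and a right-hand side that is affine in $h$. For each $s\in\mathcal S$, choose a feasible solution of negative value for $h=h^s$. If $2^p<\nu^\ell$, two of these solutions lie in pieces that set the same member of each pair to zero. Their average is then a feasible solution of negative value for a midpoint $\frac12(h^s+h^{s'})$, where the QP is bounded. This contradiction proves that $p\ge\ell\log_2\nu$.

It remains to compare this bound with (2). We have $m\le\ell(\nu+1)$. If $\nu=2$, then $p(m,n-1)\le m\le3\ell<2n$. If $\nu\ge3$, then $m/\ell\le4\nu/3$, so $\binom m\ell\le(3m/\ell)^\ell\le(4\nu)^\ell$ and

$$
p(m,n-1)\le\ell\log_2\nu+2\ell+1+n\le\ell\log_2\nu+2n.
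$$

Finally, $2n\le8\ell\le8\ell\log_2\nu$, which gives the factor 9. □

Theorem 11 does not cover LPCCs such as (6), where $b$ and $c$ both occur in the objective. For arbitrary reductions, a conditional bound is already implied by [2]. Under the exponential time hypothesis, copositivity on a rational polyhedral cone cannot be decided in time $(m+\phi)^{o(n)}$, where $\phi$ is the input length. This problem is the case $(b,c)=0$ of the boundedness question. Since an LPCC is resolved by $2^p$ linear programs, that hypothesis excludes every polynomial-time reduction to LPCCs with $o(n)\log m$ pairs.

## 6 Two Consequences

### 6.1 A mixed integer test without a large parameter

The mixed integer formulations in [10] contain a large parameter that is not known in advance. For the unboundedness test it can be removed by scaling, as was done for linear complementarity problems in [15]. Anstreicher [1] gives a mixed integer test for the special case of copositivity. Write the LPCC of Theorem 6(b) in the form (1), and consider

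$$
\begin{array}{ll}
\underset{(z,\tau,\omega,\delta)}{\text{maximize}} & \omega\\
\text{subject to} & Mz\ge\tau\mu,\quad\omega\le-\gamma^Tz,\quad\omega\le\tau\le1\\
& 0\le y\le\delta,\quad0\le w\le\mathbf 1-\delta\\
\text{and} & \delta\in\{0,1\}^{p(m,n-1)}.
\end{array}\tag{12}
$$

**Corollary 12.** The optimal value of (12) is positive if $\mathrm{QP}_{\min}=-\infty$, and it is zero otherwise.

**Proof.** The zero vector is feasible. If a feasible solution has $\omega>0$, then $\tau>0$, and $z/\tau$ is a feasible solution of the LPCC with negative value. Conversely, let $z$ be such a solution of the LPCC. Choose $\tau\in(0,1]$ with $\tau y\le\mathbf 1$ and $\tau w\le\mathbf 1$, and let $\delta$ indicate the support of $y$. Then $(\tau z,\tau,\omega,\delta)$ is feasible for (12) with $\omega=\tau\min(1,-\gamma^Tz)>0$. The claim follows from Theorem 6(b). □

### 6.2 QPs with binary or complementarity constraints

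Given sets $J_1,\dots,J_K\subseteq[m]$, let $X'$ consist of the points of $X$ at which every $J_j$ contains an active index. Binary restrictions on variables bounded by 0 and 1 have this form. So do complementarity conditions between slacks. Such restrictions cost no additional pairs.

**Corollary 13.** Add the linear inequalities $\sum_{i\in J_j}\zeta_i\ge1$, $j\in[K]$, to (6) or to the LPCC of Theorem 6(a). The optimal value becomes $\inf_{X'}q\in[-\infty,\infty]$.

**Proof.** The two LPCCs have the same feasible set in the variables of (6), so we consider (6). In a feasible solution, every $J_j$ contains an index with $\zeta_i>0$. For this index $A_ix=b_i$ and $A_id=0$. The ray $\{x+\tau d:\tau\ge0\}$ therefore lies in $X'$. The first paragraph of the proof of Theorem 3 shows that the objective is at least $\inf_{X'}q$.

For the converse, let $X'\ne\emptyset$. This set is a finite union of nonempty faces $F=\{x\in X:A_\beta x=b_\beta\}$, where $\beta$ meets every $J_j$. Choose such a face with $\inf_Fq=\inf_{X'}q$. The KKT conditions on $F$ and $F\cap X_\rho$ differ from those on $X$ and $X_\rho$ only in that the multipliers indexed by $\beta$ are free in sign. The proofs of Lemma 2 and Theorem 3 never use the sign of the multiplier of an active row of $A$. Applied to $F$, they give feasible solutions of (6) whose values equal or tend to $\inf_Fq$, and in which $b-A(x+d)$ vanishes on $\beta$. Adding 1 to each $\zeta_i$ with $i\in\beta$ preserves feasibility and the value, and it satisfies the new inequalities. □

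## 7 Concluding Remarks

For quadratic programs whose constraint matrix has full column rank, we have obtained:

- one LPCC with $m$ pairs that resolves the QP in all three of its states (Theorem 3);
- explicit LPCCs with $p(m,n)$ pairs for complete resolution and $p(m,n-1)$ pairs for unboundedness (Theorem 6);
- for $n\ge3$, a lower bound for right-hand-side tests that matches $p(m,n-1)$ up to an additive term $2n$ and up to a factor 9 (Theorem 11).

The formulations (6) and (7) have $O(m)$ variables and constraints. Those of Section 4 are of polynomial size but much larger, and we make no claim about their numerical performance or the strength of their relaxations. We have not determined the term of order $n$ in the least number of pairs, which matters when $m$ is close to $n$. Nor have we shown that the coefficient $\lfloor n/2\rfloor$ of $\log_2m$ in Theorem 6(a) is optimal among all explicit LPCCs.
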